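\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\bX}{\mathbb X}
\newcommand{\bq}{\bar q}

\begin{document}
\title{Vaccination games with premature vaccines: perpetual waves in the absence of an evolutionary stable state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Perpetual waves in vaccination games}
\institute{}
\maketitle

\begin{abstract}
When the perceived cost of a vaccine falls with coverage, the evolutionary vaccination game of Singh et al.\ has a range of parameters with no evolutionary stable (ES) state. We study what strategic agents do there. We work with the exact stochastic SIS model of an endemic disease in a growing population, and with all symmetric Nash equilibria, including history-dependent ones. Agents are myopic, or plan ahead up to their next infection or vaccination. We exclude marginal cases and assume that the cost of the vaccine is strictly falling at every mixed steady state. Then, almost surely, the disease dies out, or the proportions converge to an ES state, or the infected fraction oscillates forever with an amplitude bounded below by a constant of the model. The probability of dying out is $O(1/I(0))$, where $I(0)$ is the initial number infected. Thus mixed steady states, the usual prediction of vaccination games, are never limits, and without an ES state a surviving epidemic never settles. The main step is a local uniqueness theorem. Near a mixed steady state, and once the population is large, every equilibrium of forward-looking agents equals one explicit randomised response, and that response destabilises the state.
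\end{abstract}

\section{Introduction}

A vaccine released during an epidemic is judged by the experience of those who have already taken it. Rising coverage therefore makes the vaccine look safer, and at the same time makes it less necessary. Singh, Agarwal, Shubham and Kavitha \cite{SASK} built a stochastic SIS model around these two effects. They asked where the epidemic ends up when only responses that withstand mutation survive. For three parametric families of responses, tested against static mutants, they found two possible evolutionary stable (ES) states of an endemic disease. In one nobody vaccinates, and in the other every offer is accepted. They also found a range of parameters in which neither is stable, and the same gap appears in the sequel \cite[Lemma 3]{SK}. The gap is the central case of the problem: the vaccine is worth taking if nobody else takes it, and not worth taking if everybody does. Those papers make no prediction for it.

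The standard prediction is a \emph{mixed steady state}, where agents are indifferent and a fixed fraction of them vaccinate \cite{BE,RG,ACM}. Oscillations are usually attributed to imitation \cite{B05} or to delayed information \cite{DMS}. With a fixed cost of protection, myopic best responses do converge in the model of \cite{TLB}. The study of forward-looking agents goes back to \cite{GP}. In deterministic models of a single outbreak they stop vaccinating at one switching time \cite{LT,DGG,LD}. Closest to our subject, \cite{BB} finds `wait and see' equilibria in a single outbreak when the perceived risk of the vaccine declines with coverage. We know of no result on the long-run behaviour of all equilibria of a stochastic vaccination game. Such a result cannot be read off from a deterministic limit, since equilibria may react to the whole history and to fluctuations of any size.

We allow every policy that depends on the sequence of past population counts, and ask only that it be a best response to itself. Any notion of evolutionary stability against dynamic mutants requires this much. Agents are myopic, or plan ahead up to their next infection or vaccination. Our standing assumption (\textbf{A} below) excludes marginal cases and requires the cost of the vaccine to be strictly falling at each mixed steady state. We obtain three results.

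\begin{itemize}
\item \emph{All equilibria of forward-looking agents coincide near a mixed steady state}, once the population is large (Theorem \ref{thm:rigid}). The common response is explicit, and it increases with both prevalence and coverage. So the `vigilant follow-the-crowd' behaviour postulated in \cite{SASK} arises here from optimisation.
\item \emph{A surviving epidemic can converge only to an ES state.} If it does not, the infected fraction oscillates forever, with an amplitude bounded below independently of the equilibrium (Theorem \ref{thm:main}). Each ES state is reached with high probability by a large population that starts near it. Hence the gap in \cite{SASK} is exactly the set of parameters for which every equilibrium has perpetual waves.
\item Suppose that agents are forward-looking, there is no ES state, and the mixed steady state is unique and nondegenerate. Then \emph{phases in which everybody accepts, or everybody declines, recur with positive frequency} (Theorem \ref{thm:freq}).
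\end{itemize}

The mechanism is as follows. Near a mixed steady state, if everybody accepted, infection would recede and the vaccine would become cheaper, so waiting would be better. If everybody declined, the opposite would happen. Agents must therefore be indifferent, as in a war of attrition \cite{HWW}. Indifference dictates how fast the cost of the vaccine must change, and the resulting motion is unstable.

Several ideas come from elsewhere. Our passage from approximate to exact indifference adapts the nondegeneracy argument for the obstacle problem \cite{Caf}. The instability resembles that of discounted Hamiltonian systems \cite{Kurz}. The escape from an unstable point follows the strategy of \cite{Pem,Ben}, although we give a direct proof. In other settings, it is known that finite games can avoid some mean field equilibria \cite{NST}, and that mean field games can have periodic equilibria \cite{HS}.

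\section{Problem description and background}\label{sec:model}

We use the population model of \cite{SASK}. There are $S$ susceptible, $I$ infected and $V$ vaccinated agents, and $N=S+I+V$. Put
\[
\theta=I/N,\qquad \psi=V/N,\qquad \phi=S/N,\qquad X=(\theta,\psi).
\]
The point $X$ lies in the triangle $\bX=\{\theta,\psi\ge0,\ \theta+\psi\le1\}$. The transitions and their rates are as follows.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\hline
birth of a susceptible & $bN$ & death of a susceptible & $dS$\\
infection & $\lambda\theta S$ & death of a vaccinated agent & $dV$\\
recovery to susceptible & $rI$ & death of an infected agent & $(d+d_e)I$\\
vaccination & $\nu qS$ & &\\
\hline
\end{tabular}
\end{center}
Each susceptible is offered the vaccine at rate $\nu>0$ and accepts with probability $q$. We assume $r,d,d_e\ge0$, $r+d+d_e>0$, and
\[
b>d+d_e,\qquad m:=\lambda-r-b-d_e>0 .
\]
So the population grows and the disease is endemic. The initial state is fixed, with $I(0)\ge1$. The event of \emph{survival} is $\cE=\{I(t)>0\text{ for all }t\}$.

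\subsection{Responses and anticipated costs}

A \emph{history} $H$ is the finite sequence of states $(N,I,V)$ visited so far. A \emph{policy} assigns a probability $q(H)\in[0,1]$ to every history. Under a policy, $H_t$ is a non-explosive Markov chain on the countable set of histories. We write $P_H$ for its law started at $H$, and $q_t=q(H_t)$. For a function $g$ of the history, let
\[
\cL g=\sum(\text{rate})\,\Delta g,\qquad \cQ g=\sum(\text{rate})\,|\Delta g|^2,
\]
where the sums run over transitions and $\Delta g$ is the change in $g$. A history is \emph{reachable} if it occurs with positive probability.

Vaccination costs $C(\psi)$ and infection costs $c(\theta)$. The function $c$ is smooth, positive and nondecreasing. The function $C$ is continuous and positive. For some $\psi_c\in[0,1)$, it is constant on $[0,\psi_c]$ and smooth with $C'<0$ on $[\psi_c,1]$. The costs in \cite{SASK} are
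\begin{equation}\label{eq:costs}
C(\psi)=c_{v_1}+\min\{\bar c_{v_2},c_{v_2}/\psi\},\qquad c(\theta)=c_{I_1}+c_{I_2}d_e\theta,\qquad \psi_c=c_{v_2}/\bar c_{v_2}.
\end{equation}

An agent discounts at rate $\gamma\ge0$, which may include its own mortality. It gives weight $\omega\in[0,1]$ to the costs incurred from its next offer onwards. We assume that $\kappa:=\gamma+(1-\omega)\nu>0$, and define
\[
K(\theta)=\frac{\lambda\theta\,c(\theta)}{\lambda\theta+\kappa},\qquad h(\theta,\psi)=C(\psi)-K(\theta).
\]
Note that $K'>0$. For $\gamma=\omega=0$ and the costs \eqref{eq:costs}, $h$ is the function that governs utility in \cite[Definition 2]{SASK}.

While a given agent stays susceptible, it sees the \emph{tagged chain}. This is the chain above with $S$ replaced by $S-1$ in the rates of infection, vaccination and susceptible death. We write $P_H^\circ$, $E^\circ_H$ and $\cL^\circ$ for its law, expectation and generator. Started from a reachable history, it visits only reachable histories.

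\begin{definition}{\bf[Cost of declining]}
Let $H$ be a history with $S\ge1$. For \emph{myopic} agents, $U(H)=K(\theta)$. For \emph{forward-looking} agents, $U$ is the bounded solution of
\begin{equation}\label{eq:U}
U(H)=E^\circ_H\int_0^\infty e^{-\int_0^t(\lambda\theta_v+\nu+\gamma)dv}\Big[\lambda\theta_t\,c(\theta_t)+\omega\nu\min\{C(\psi_t),U(H_t)\}\Big]dt .
\end{equation}
In both cases, the \emph{gain from accepting} is $\sigma=U-C(\psi)$.
\end{definition}

Myopic agents act as if the present proportions would last. Forward-looking agents with $\gamma=\omega=0$ use the exact expected cost of being infected before the next offer. With $\omega=1$, \eqref{eq:U} is the dynamic programming equation for the best time to vaccinate. The plan ends at the next infection or vaccination, and everything after an infection is summarised by $c$. If $r=0$, the plan covers the agent's whole life.

\subsection{Evolutionary behaviour}

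\begin{definition}{\bf[Equilibrium]}
A policy is an \emph{equilibrium} if, at every reachable history with $S\ge1$, we have $q=1$ when $\sigma>0$ and $q=0$ when $\sigma<0$.
\end{definition}

This says that a single mutant cannot do better at any offer, however it uses the history. It is the symmetric Nash condition, and the first of the two conditions for an evolutionary stable strategy. We never use the second. The proof of the next lemma is in Appendix A.

\begin{lemma}\label{lem:exist}
For every policy, \eqref{eq:U} has a unique bounded solution. It satisfies $0\le U\le\max c$ and
\begin{equation}\label{eq:gen}
\cL^\circ U=(\lambda\theta+\kappa)\big(U-K(\theta)\big)+\omega\nu\sigma^+ .
\end{equation}
For both kinds of agents there is an equilibrium that depends only on the current state. \eop
\end{lemma}

Throughout, $A$ denotes a constant that may change from line to line. All constants and neighbourhoods depend only on the rates and the costs, and not on the equilibrium or the initial state. Neighbourhoods are open relative to $\bX$.

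\section{Dynamics and ODE approximation}

For $x=(\theta,\psi)$ and $u\in[0,1]$, define $f=(f^\theta,f^\psi)$ by
\begin{equation}\label{eq:f}
\begin{aligned}
f^\theta(x)&=\theta\,\zeta(x),\qquad \zeta(x)=m-(\lambda-d_e)\theta-\lambda\psi,\\
f^\psi(x,u)&=u\nu\phi-(b-d_e\theta)\psi,\qquad \phi=1-\theta-\psi .
\end{aligned}
\end{equation}
This is the ODE of \cite{SASK}, written in real time. Jumps of $X$ have size $O(1/N)$ and total rate $O(N)$. By Taylor expansion, every $C^2$ function $\varphi$ of $X$ satisfies
\begin{equation}\label{eq:taylor}
\cL\varphi=\nabla\varphi\cdot f(X,q)+O(1/N),\qquad \cQ\varphi=O(1/N).
\end{equation}
The same holds for the tagged chain. The next two lemmas are proved in Appendix A.

\begin{lemma}\label{lem:ode}
The following hold for every policy.
\begin{enumerate}
\item[(i)] Let $\varphi\in C^2(\bX)$. Almost surely on $\cE$, we have $I(t)\to\infty$ and $\int_0^\infty dt/N(t)<\infty$, and $\varphi(X_t)-\int_0^t\nabla\varphi\cdot f(X_v,q_v)\,dv$ converges.
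\item[(ii)] For fixed $T$, $\sup_{t\le T}|X_t-X_0-\int_0^tf(X_v,q_v)dv|\to0$ in $P^\circ_H$-probability as $N(H)\to\infty$, uniformly in $H$ and the policy.
\item[(iii)] If the event $G$ depends only on the path up to time $T$, then $P_H^\circ(G)\le e^{(\lambda+\nu+d)T}P_H(G)$. \eop
\end{enumerate}
\end{lemma}

\begin{lemma}{\bf[Persistence]}\label{lem:persist}
There are $\underline\theta,\theta_{\min}>0$ such that, in every equilibrium, $\sigma\le-C(1)/2$ whenever $\theta\le\underline\theta$. Moreover $P(\cE^c)\le A/I(0)$, and $\liminf_t\theta_t\ge\theta_{\min}$ almost surely on $\cE$. \eop
\end{lemma}

\noindent{\bf Steady states:} An endemic steady state must lie on the segment
\[
\Gamma=\{x\in\bX:\ \theta>0,\ \zeta(x)=0\},
\]
which we parametrise by $\psi$. On $\Gamma$ we have $\lambda\phi=r+d_e+b-d_e\theta>0$ and
\[
f^\psi(x,u)=\nu\phi\,\big(u-\bq(x)\big),\qquad \bq(x):=\frac{\lambda\psi}{\nu}\cdot\frac{b-d_e\theta}{r+d_e+b-d_e\theta}.
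\]
So $\bq(x)$ is the acceptance probability that sustains $x$. It has positive derivative along $\Gamma$. Let $y^0$ be the point of $\Gamma$ with $\bq=0$, that is, with $\psi=0$. Let $y^1$ be the point with $\bq=1$, if there is one.

\begin{definition}{\bf[ES and mixed states]}
The point $y^0$ is an \emph{ES state} if $h(y^0)>0$, and $y^1$ is an \emph{ES state} if $h(y^1)<0$. A point $y\in\Gamma$ is a \emph{mixed state} if $0<\bq(y)<1$ and $h(y)=0$.
\end{definition}

These ES states are the limiting states singled out in \cite[Lemma 1, Theorem 5]{SASK}. From now on we assume the following.

\begin{enumerate}
\item[\bf A.] Every mixed state has $\psi>\psi_c$, and $h(y^0)\ne0$. If $y^1$ exists, then $h(y^1)\ne0$ and $y^1$ has $\psi\ne\psi_c$.
\end{enumerate}

The first requirement says that hesitancy is still falling at a mixed state. It is automatic if $\psi_c=0$. The other requirements exclude marginal parameter values.

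\section{Equilibrium responses near steady states}

We say that a property holds \emph{near} $y$ if, for some neighbourhood $B$ of $y$ and some $n$, it holds at every reachable history of every equilibrium with $X\in B$ and $N\ge n$. The following theorem is proved in Appendix B.

\begin{theorem}{\bf[Local uniqueness]}\label{thm:rigid}
Assume \textbf{A}.
\begin{enumerate}
\item[(i)] If $y$ is an ES state, then $q=\bq(y)$ near $y$.
\item[(ii)] If $y$ is a mixed state and agents are forward-looking, then $\sigma=0$ near $y$. Moreover, near $y$, $q$ is the unique solution of the linear equation $\cL^\circ C=(\lambda\theta+\kappa)h(X)$. In particular $q$ depends only on the current state, and $q=\hat q(X)+O(1/N)$, where
\[
\hat q(x)=\frac1{\nu\phi}\left[(b-d_e\theta)\psi+\frac{(\lambda\theta+\kappa)\,h(x)}{C'(\psi)}\right].\tag*{$\blacksquare$}
\]
\end{enumerate}
\end{theorem}

In case (ii), the proportions follow the \emph{indifference ODE} $\dot x=F(x):=f(x,\hat q(x))$, that is,
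\begin{equation}\label{eq:indiff}
\dot\theta=\theta\,\zeta(x),\qquad \dot\psi=\frac{(\lambda\theta+\kappa)\,h(x)}{C'(\psi)} .
\end{equation}
Its Jacobian at a mixed state is
\begin{equation}\label{eq:jac}
\begin{pmatrix}-(\lambda-d_e)\theta&\quad-\lambda\theta\\[2pt] (\lambda\theta+\kappa)K'/|C'|&\quad\lambda\theta+\kappa\end{pmatrix},
\qquad\text{with trace } d_e\theta+\kappa>0 .
\end{equation}
The determinant is $\theta(\lambda\theta+\kappa)(\lambda-d_e)/|C'|$ times the derivative of $h$ along $\Gamma$.

\medskip\noindent{\bf Key observations:}

\noindent$\bullet$ The indifference in (ii) is exact in a finite population. Near a mixed state, no equilibrium can use the past to coordinate on a different response.

\noindent$\bullet$ Both partial derivatives of $\hat q$ are positive at $y$. (For the derivative in $\theta$, use $\nu\bq\ge d_e\psi$.) So equilibrium agents respond to prevalence and also follow the crowd.

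\noindent$\bullet$ The trace in \eqref{eq:jac} does not involve $C'$. An arbitrarily weak decline of hesitancy makes the mixed state unstable.

\section{Limit proportions and perpetual waves}

We now state the main result. Its proof, and that of Theorem \ref{thm:freq}, are in Appendix C.

\begin{theorem}{\bf[ES state or waves]}\label{thm:main}
Assume \textbf{A}, and let agents be myopic or forward-looking. There is $\Delta>0$ such that every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] The disease survives with probability at least $1-A/I(0)$.
\item[(ii)] Almost surely on survival, either $X_t$ converges to an ES state, or
\begin{equation}\label{eq:waves}
\limsup_{t\to\infty}\theta_t-\liminf_{t\to\infty}\theta_t\ \ge\ \Delta .
\end{equation}
In particular, if there is no ES state, then \eqref{eq:waves} holds almost surely on survival.
\item[(iii)] If $y$ is an ES state, then $P(X_t\to y)$ tends to $1$ as $X_0\to y$ and $N(0)\to\infty$, uniformly over equilibria. \eop
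\end{enumerate}
\end{theorem}

The population tends to infinity on survival, so the demographic noise vanishes. The amplitude in \eqref{eq:waves} does not.

Theorem \ref{thm:main} leaves open whether the waves could become ever rarer, or come from small changes in behaviour. The next result excludes both in the basic case. A \emph{unanimous phase} is a time interval throughout which $\sigma>0$, so that all offers are accepted, or throughout which $\sigma<0$, so that all are declined.

\begin{theorem}{\bf[Frequency of waves]}\label{thm:freq}
Assume \textbf{A}, and let agents be forward-looking. Suppose that there is no ES state and exactly one mixed state, at which $h$ has nonzero derivative along $\Gamma$. Then there are $T,s,\Delta',p>0$ with the following property. In every equilibrium, almost surely on survival, the integers $j$ for which $[jT,(j+1)T]$ contains a unanimous phase of length $s$, during which $\theta$ varies by at least $\Delta'$, have lower density at least $p$. \eop
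\end{theorem}

\begin{corollary}\label{cor}
Take the costs \eqref{eq:costs}. Suppose that $\Gamma$ has a point $x_c$ with $\psi=\psi_c$, $\bq(x_c)<1$ and $h(x_c)<0$. Suppose also that $y^1$ does not exist or $h(y^1)>0$. Then \eqref{eq:waves} holds almost surely on survival, in every equilibrium. If moreover $d_e=0$ and agents are forward-looking, the conclusion of Theorem \ref{thm:freq} holds.
\end{corollary}

\noindent{\bf Proof:} Along $\Gamma$, $h$ increases for $\psi\le\psi_c$, so it is negative there. Hence \textbf{A} holds and there is no ES state. Let $d_e=0$. Then $h$ is convex along $\Gamma$ for $\psi\ge\psi_c$. It is negative at $x_c$, and positive at $y^1$ or, if $y^1$ does not exist, for small $\theta$. So it has exactly one zero in between, and its derivative there is positive. \eop

\medskip\noindent{\bf Numerical example:} Take $\lambda=4$, $r=0.5$, $b=0.3$, $\nu=1$, $d=0.1$ and $d_e=\gamma=\omega=0$. Use the cost values of \cite{SASK}: $c_{v_1}=2.88$, $c_{v_2}=0.65$, $\bar c_{v_2}=1.91$ and $c_{I_1}=4.32/r$. Then $\Gamma$ is the segment $\theta+\psi=0.8$, and $\bq=1.5\psi$. We find $h(x_c)\approx-0.81$ and $h(y^1)\approx0.85$, so Corollary \ref{cor} applies. Static analysis predicts $(\theta,\psi)\approx(0.215,0.585)$, with $88\%$ of offers accepted. In every equilibrium, convergence to this state has probability zero.

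\medskip\noindent{\bf Remark:} Falling hesitancy is what drives the instability. Suppose instead that $C$ is constant around a mixed state $y=(\theta_y,\psi_y)$. Myopic agents then use $q=\mathbf 1_{\{\theta>\theta_y\}}$. The function $G(\theta)=f^\psi((\theta,\psi_y),\mathbf 1_{\{\theta>\theta_y\}})$ has the sign of $\theta-\theta_y$ close to $\theta_y$. Along the ODE $\dot x=f(x,q)$, for almost every $t$,
\[
\frac d{dt}\left[\frac{(\psi-\psi_y)^2}2+\int_{\theta_y}^\theta\frac{G(v)}{\lambda v}dv\right]
=-(\nu q+b-d_e\theta)(\psi-\psi_y)^2-\frac{\lambda-d_e}{\lambda}G(\theta)(\theta-\theta_y).
\]
So $y$ is locally asymptotically stable for this ODE, as in \cite{TLB}.

\section{Conclusions}

The stability notion of \cite{SASK} requires a strict best response, and so discards mixed steady states by definition. Under assumption \textbf{A}, we have shown that the dynamic game discards them too. In every symmetric equilibrium, a surviving epidemic converges to an ES state or has perpetual waves. The waves need no seasonality, delay, imitation or error of foresight. They come from the incentive to let others try the vaccine first.

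We have not shown that the waves are asymptotically periodic, or that the equilibrium is unique away from the steady states. Our results do not cover agents who also plan for reinfections after recovery, or the stochastic game at a mixed state where the cost of the vaccine is flat.

\section*{Appendix A: Proofs related to the dynamics}

If $Z>0$ and its jumps satisfy $|\Delta Z|\le Z/2$, then
\begin{equation}\label{eq:recip}
\cL(1/Z)\le-\cL Z/Z^2+2\,\cQ Z/Z^3 .
\end{equation}
Put $\beta=(b-d-d_e)/2$. Since $\cL N\ge2\beta N$ and $\cQ N\le AN$, there is $n_0$ such that
\begin{equation}\label{eq:N}
\cL(1/N)\le-\beta/N\quad\text{and}\quad\cL^\circ(1/N)\le-\beta/N\qquad\text{for }N\ge n_0 .
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem:exist}:} The right side of \eqref{eq:U} is a contraction in the supremum norm, with modulus $\omega\nu/(\nu+\gamma)<1$. It preserves the bounds $0\le U\le\max c$. For bounded $U$, \eqref{eq:U} implies \eqref{eq:gen} by conditioning on the first jump and using $\min\{C,U\}=U-\sigma^+$. Conversely, \eqref{eq:gen} implies \eqref{eq:U} by Dynkin's formula.

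For myopic agents, $q=\mathbf 1_{\{h<0\}}$ is an equilibrium. For forward-looking agents, consider the policies that depend only on the state. They form a compact convex set in the product topology. Each equation \eqref{eq:gen} involves finitely many states. So if $q_n\to q$, every subsequential pointwise limit of the corresponding functions $U$ solves \eqref{eq:gen} for $q$. By uniqueness, $U$ depends continuously on $q$. The best response correspondence thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point \cite{Gli}. \eop

\medskip\noindent{\bf Proof of Lemma \ref{lem:ode}:} (i) The count $I$ decreases at rate $(r+d+d_e)I$ and increases at rate at most $\lambda I$. So from any history with $I\le i$, the probability of extinction is at least a positive constant depending on $i$. By L\'evy's 0--1 law, this conditional probability tends to $0$ on $\cE$. Hence $I(t)\to\infty$ on $\cE$. By \eqref{eq:N}, the integral of $1/N$ from any integer time until $N<n_0$ has finite mean. Hence $\int dt/N<\infty$ on $\cE$. By \eqref{eq:taylor}, the last expression in (i) is a martingale with predictable quadratic variation $O(\int dt/N)$, plus the integral of a term $O(1/N)$. Both converge.

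(ii) By \eqref{eq:N}, $N$ ever falls below $N(H)^{1/2}$ with probability at most $N(H)^{-1/2}$, once $N(H)\ge n_0^2$. Stop at that time, and apply \eqref{eq:taylor} and Doob's inequality.

(iii) Each rate of the tagged chain is at most the corresponding original rate. The total rates differ by at most $\lambda+\nu+d$. So the likelihood ratio of a path on $[0,T]$ is at most $e^{(\lambda+\nu+d)T}$. \eop

\medskip
Part (i) has the following consequence on $\cE$, which we call \emph{no return}. Suppose that $\nabla\varphi\cdot f(X_t,q_t)\ge-A/N(t)$ at all large times at which $\varphi(X_t)\le a$. Suppose also that $\varphi(X_t)>a$ at arbitrarily large times. Then $\liminf_t\varphi(X_t)\ge a$. To see this, compare $\varphi(X_t)$ with its value at the last time it exceeded $a$.

\medskip\noindent{\bf Proof of Lemma \ref{lem:persist}:} Only infections and deaths of uninfected agents increase $\theta$, and they give $\cL^\circ\theta\le(\lambda+d)\theta$. For forward-looking agents, \eqref{eq:gen} and Dynkin's formula then yield
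\[
U\le\lambda\,(\max c)\int_0^\infty e^{-\kappa t}\min\{1,\theta e^{(\lambda+d)t}\}\,dt .
\]
This bound tends to $0$ with $\theta$, and so does $K(\theta)$. Choose $\underline\theta\le m/(4\lambda)$ such that $U\le C(1)/2$ for $\theta\le\underline\theta$. This proves the first claim, and shows that nobody vaccinates when $\theta\le\underline\theta$.

Let $k=\lambda/(b-d_e)$ and $\varphi=\theta e^{-k\psi}$. For $0<\theta\le\underline\theta$,
\[
\nabla\log\varphi\cdot f(X,q)=\zeta+k(b-d_e\theta)\psi\ge m-\lambda\theta\ge 3m/4 .
\]
Transitions that change $I$ have total rate $O(I)$, and change $\log\varphi$ and $\log(N\varphi)$ by $O(1/I)$. The others have total rate $O(N)$, and change them by $O(1/N)$. So there is $i_0\ge n_0$ such that, for $I\ge i_0$,
\[
\cL\frac1\varphi\le-\frac m{2\varphi}\quad\text{and}\quad\cL\frac1{N\varphi}\le0\quad\text{if }\theta\le\underline\theta,
\qquad\quad \cL\frac1{N\varphi}\le\frac AN\quad\text{if }\theta>\underline\theta .
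\]
By \eqref{eq:N}, the process $1/(N\varphi)+A/(\beta N)$ is a nonnegative supermartingale until $I<i_0$. At that time it exceeds $1/i_0$, and initially it is $O(1/I(0))$. This gives $P(\cE^c)\le A/I(0)$.

Started from any integer time, $e^{mt/2}/\varphi$ is a nonnegative supermartingale as long as $\theta\le\underline\theta$ and $I\ge i_0$. Since $\varphi\le1$, this cannot last forever. So on $\cE$ we have $\theta>\underline\theta$, and hence $\varphi>\theta_{\min}:=\underline\theta e^{-k}$, at arbitrarily large times. When $\varphi\le\theta_{\min}$ we have $\theta\le\underline\theta$, so $\nabla\varphi\cdot f\ge0$. By no return, $\liminf\theta_t\ge\liminf\varphi(X_t)\ge\theta_{\min}$. \eop

\section*{Appendix B: Proofs related to equilibrium responses}

In Lemma \ref{lem:compare}, agents are forward-looking. Where $C$ is smooth, define
\[
\Lambda(x,u)=(\lambda\theta+\kappa)h(x)-C'(\psi)f^\psi(x,u).
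\]
This is nondecreasing in $u$. By \eqref{eq:gen} and \eqref{eq:taylor},
\begin{equation}\label{eq:sigma}
\begin{aligned}
\cL^\circ\sigma&=(\lambda\theta+\kappa)\sigma+\omega\nu\sigma^++(\lambda\theta+\kappa)h(X)-\cL^\circ C\\
&=(\lambda\theta+\kappa)\sigma+\omega\nu\sigma^++\Lambda(X,q)+O(1/N).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:compare}
Let $y=(\theta_y,\psi_y)\in\Gamma$ have $\bq(y)\le1$, and let $C$ be smooth around $\psi_y$.
\begin{enumerate}
\item[(a)] If $h(y)\ge0$ and $\Lambda(y,1)>0$, then $\sigma\le0$ near $y$.
\item[(b)] If $h(y)\le0$ and $\Lambda(y,0)<0$, then $\sigma\ge0$ near $y$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} We first prove (a). For a path $(\theta_t,\psi_t)$ in $\bX$, put $C_0=C(\psi_0)$, $D_t=\exp\big(-\int_0^t(\lambda\theta_v+\kappa+\omega\nu)dv\big)$ and
\begin{multline}\label{eq:J}
J_t=\int_0^tD_v\Big[(\lambda\theta_v+\kappa)\big(K(\theta_v)-C_0\big)+\omega\nu\big(C(\psi_v)-C_0\big)\Big]dv\\+D_t\big(C(\psi_t)-C_0\big).
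\end{multline}
This compares the cost of waiting until $t$ with the cost of accepting at once. Since $D_t\le e^{-\kappa t}$, the map from paths to $J$ is continuous from locally uniform convergence to uniform convergence on $[0,\infty]$.

\smallskip\emph{Step 1: if everybody accepts, waiting is better.} Consider the solution of $\dot x=f(x,1)$ started at $y$. We claim that it stays in $\{\theta\le\theta_y,\ \psi\ge\psi_y\}$. On the side $\theta=\theta_y$ of this region, $\zeta\le0$. For the side $\psi=\psi_y$, note that $\theta\mapsto f^\psi((\theta,\psi_y),1)$ is affine. It is nonnegative at $\theta_y$ and nonpositive at $1-\psi_y>\theta_y$. So it is nonnegative for $\theta\le\theta_y$, and the claim follows.

Along this solution we therefore have $K(\theta_v)\le K(\theta_y)\le C_0$ and $C(\psi_v)\le C_0$. Moreover $K(\theta_v)<C_0$ for small $v>0$. This is clear if $h(y)>0$. If $h(y)=0$, then $\Lambda(y,1)>0$ forces $f^\psi(y,1)>0$, so $\dot\theta_0=0$ and $\ddot\theta_0<0$. Hence $\sup_{t\ge t_0}J_t<0$ for every $t_0>0$.

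Choose $\ell>0$ and a neighbourhood $B_1$ of $y$ on whose closure $C$ is smooth and $\Lambda(\cdot,1)\ge3\ell$. While a solution stays in $B_1$, we have $\dot J_t=-D_t\Lambda(x_t,1)<0$. Choose $t_0>0$ and a neighbourhood $B_2\subset B_1$ of $y$ such that solutions from $\overline{B_2}$ stay in $B_1$ until $t_0$. By continuity, we can shrink $B_2$ so that $\sup_{t\ge t_0}J_t<0$ for all these solutions. Thus $\sup_tJ_t=0$ for every solution started in $\overline{B_2}$.

\smallskip\emph{Step 2: the gain from accepting is at most $o(1)$.} Let $H$ be reachable, with $X\in B_2$ and $\sigma(H)>0$. Run the tagged chain from $H$, and let $\tau\le\infty$ be the first time at which $\sigma\le0$. Before $\tau$ we have $q=1$ and
\[
\cL^\circ U=(\lambda\theta+\kappa)(U-K)+\omega\nu(U-C).
\]
Dynkin's formula for $D_t(U(H_t)-C_0)$ gives
\[
\sigma(H)=E^\circ_H\big[J_\tau+D_\tau\,\sigma(H_\tau)\big]\le E_H^\circ J_\tau ,
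\]
where the second term is $0$ if $\tau=\infty$. Up to $\tau$, the chain agrees with the tagged chain of the constant policy $1$. By Lemma \ref{lem:ode}(ii) and Gronwall's inequality, the latter is close to the solution of $\dot x=f(x,1)$ when $N$ is large. By Step 1, there is a function $\varepsilon(n)\to0$, independent of the equilibrium, such that
\begin{equation}\label{eq:eps}
\sigma(H)\le\varepsilon(n)\qquad\text{whenever $H$ is reachable, $X\in B_2$ and $N\ge n$.}
\end{equation}

\emph{Step 3: a positive gain cannot stay small.} Fix $\varrho\in(0,1/2)$ such that $B_2$ contains all points of $\bX$ within $3\varrho$ of $y$. Suppose that a reachable history $H$ has proportions $X_0$ within $\varrho$ of $y$, a large population $N_0$, and $\sigma(H)>0$. Run the tagged chain from $H$, and put
\[
w=|X-X_0|^2+\big(\log(N/N_0)\big)^2 .
\]
Let $\tau'$ be the first time at which $\sigma\le0$ or $w\ge\varrho^2$. Up to and including $\tau'$, we have $X\in B_2$ and $N\ge N_0/2$. Before $\tau'$, we have $|\cL^\circ w|\le A$, and $\cL^\circ\sigma\ge2\ell$ by \eqref{eq:sigma}.

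So the bounded process $Y=\sigma-(\ell/A)w$ has drift at least $\ell$ until $\tau'$. Hence $\tau'$ has finite mean and $E^\circ_HY_{\tau'}\ge\sigma(H)>0$. But \eqref{eq:eps} gives $Y_{\tau'}\le0$ as soon as $\varepsilon(N_0/2)\le\ell\varrho^2/A$. This contradiction proves (a).

\smallskip For (b), note that while $\sigma<0$ we have $q=0$ and $\cL^\circ U=(\lambda\theta+\kappa)(U-K)$. So delete the terms $\omega\nu$ from $D$ and $J$, and use the ODE $\dot x=f(x,0)$. Its solution from $y$ stays in $\{\theta\ge\theta_y,\ \psi\le\psi_y\}$, because $f^\psi\le0$ and $\zeta\ge0$ on the side $\theta=\theta_y$. If $h(y)=0$, then $\Lambda(y,0)<0$ forces $f^\psi(y,0)<0$, so $\ddot\theta_0>0$. The three steps now apply with $J$, $\sigma$ and $\Lambda$ replaced by their negatives. \eop

\medskip\noindent{\bf Proof of Theorem \ref{thm:rigid}:} (i) For myopic agents $\sigma=-h$, and the claim is immediate. Let agents be forward-looking, and let $y=y^0$ with $h(y)>0$. Then $\Lambda(y,u)\ge\Lambda(y,0)=(\lambda\theta_y+\kappa)h(y)>0$ for all $u$. By Lemma \ref{lem:compare}(a), $\sigma\le0$ near $y$. Suppose that $\sigma(H)=0$ at a history near $y$. All its successors in the tagged chain have $\sigma\le0$, so $\cL^\circ\sigma(H)\le0$. This contradicts \eqref{eq:sigma}. Hence $\sigma<0$ and $q=0$ near $y$. The case $y=y^1$ is symmetric: $\Lambda(y,u)\le\Lambda(y,1)<0$, and part (b) applies.

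(ii) At a mixed state, $\Lambda(y,u)=|C'(\psi_y)|\,\nu\phi\,(u-\bq(y))$. So both parts of Lemma \ref{lem:compare} apply, and $\sigma=0$ near $y$. After shrinking the neighbourhood and increasing $n$, we also have $\cL^\circ\sigma=0$. The first line of \eqref{eq:sigma} now gives $\cL^\circ C=(\lambda\theta+\kappa)h$. The left side is affine in $q$, with slope
\[
\nu(S-1)\big(C(\psi+1/N)-C(\psi)\big)=\nu\phi\,C'(\psi)+O(1/N),
\]
which is bounded away from $0$. So the equation determines $q$, and \eqref{eq:taylor} gives $q=\hat q(X)+O(1/N)$. \eop

\section*{Appendix C: Proofs related to limit proportions}

Call a set $B\subset\bX$ \emph{transient} if, in every equilibrium, the event that $\cE$ occurs and $X_t\in B$ for all large $t$ has probability zero.

\begin{lemma}\label{lem:nonsteady}
A point $y\in\Gamma$ that is neither an ES state nor a mixed state has a transient neighbourhood.
\end{lemma}

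\noindent{\bf Proof:} Suppose that $\bq(y)>1$. Then $f^\psi$ is negative and bounded away from $0$ around $y$, for all $u$. The claim follows from Lemma \ref{lem:ode}(i) with $\varphi=\psi$.

Otherwise $h(y)\ne0$, by \textbf{A}. Let $u=0$ if $h(y)>0$, and $u=1$ if $h(y)<0$. Since $y$ is not an ES state, $f^\psi(y,u)\ne0$. Put $w_0=\kappa/(\kappa+\nu)$ and $\eta=w_0|h(y)|/3$. Choose a ball $B$ around $y$ on which $\phi$ and $|f^\psi(\cdot,u)|$ are bounded away from $0$, and on which $K$ and $C$ are within $\eta$ of their values at $y$. By Lemma \ref{lem:ode}(i), it suffices to show that $q_t=u$ for all large $t$, almost surely on the event that $X$ eventually stays in $B$. For myopic agents this is clear.

For forward-looking agents, put $\chi=\mathbf 1_{\{\sigma>0\}}$. By \eqref{eq:gen} and Dynkin's formula,
\[
U(H)=E_H^\circ\int_0^\infty e^{-\int_0^t(\lambda\theta_v+\kappa+\omega\nu\chi_v)dv}\Big[(\lambda\theta_t+\kappa)K(\theta_t)+\omega\nu\chi_tC(\psi_t)\Big]dt .
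\]
So $U$ is an average of future values of $K$ and $C$. The total weight $w$ on $K$ is at least $w_0$. The weight on times beyond $T$ is at most $e^{-\kappa T}$.

On the event that $X$ eventually stays in $B$, L\'evy's 0--1 law gives $P_{H_t}(X\text{ ever leaves }B)\to0$. By Lemma \ref{lem:ode}(iii), $P^\circ_{H_t}(X\text{ leaves $B$ by time }T)\to0$ for each $T$. Therefore $|\sigma(H_t)+w\,h(y)|\le2\eta+o(1)$, where $w\in[w_0,1]$ depends on $t$. So $\sigma(H_t)$ eventually has the sign of $-h(y)$, which means $q_t=u$. \eop

\begin{lemma}\label{lem:mixed}
A mixed state $y$ has a transient neighbourhood.
\end{lemma}

\noindent{\bf Proof:} Let $B$ be a small neighbourhood of $y$, and let $n$ be large. Start at an integer time, and let $\tau$ be the first time at which $X\notin B$ or $N<n$. Since $N\to\infty$ on $\cE$, it suffices to show that $\tau<\infty$ almost surely. All estimates below are for times before $\tau$.

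\smallskip\emph{Myopic agents.} Here $\sigma=-h$, and $\nabla\sigma\cdot f(y,u)=|C'|\,\nu\phi\,(u-\bq(y))$. This is positive for $u=1$ and negative for $u=0$. So if $\sigma\ne0$, then $\cL|\sigma|\ge\operatorname{sgn}(\sigma)\cL\sigma\ge\ell$, for a constant $\ell>0$. If $\sigma=0$, infections alone give
\[
\cL|\sigma|\ge\lambda\theta S\big(K(\theta+1/N)-K(\theta)\big)\ge\ell ,
\]
after decreasing $\ell$ if necessary. As $|\sigma|$ is bounded, $\tau$ has finite mean.

\smallskip\emph{Forward-looking agents.} By Theorem \ref{thm:rigid}, $f(X,q)=F(X)+O(1/N)$. We first find $\alpha>0$ and a $C^2$ map $g$ from a neighbourhood of $y$ to $\mathbb R$ or $\mathbb R^2$ such that
\begin{equation}\label{eq:g}
g(y)=0,\qquad \nabla g(y)\ne0,\qquad \langle g,(\nabla g)F\rangle\ge\alpha|g|^2 .
\end{equation}
If both eigenvalues of \eqref{eq:jac} have positive real part, take $g(x)=M(x-y)$ for a suitable invertible matrix $M$.

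Otherwise, since the trace is positive, the eigenvalues are real with $\mu_1>0\ge\mu_2$. Let $(v_1,v_2)$ be corresponding eigencoordinates centred at $y$. By the centre-stable manifold theorem \cite{Kel}, the smooth field $F$ is tangent to a $C^2$ curve $v_1=\xi(v_2)$ with $\xi(0)=\xi'(0)=0$. Take $g=v_1-\xi(v_2)$. The $C^1$ function $\nabla g\cdot F$ vanishes where $g=0$, and its derivative in $v_1$ at $y$ is $\mu_1$. So $\nabla g\cdot F=(\mu_1+o(1))g$ as $x\to y$, which gives \eqref{eq:g}.

Infections and vaccinations move $X$ by $(1/N,0)$ and $(0,1/N)$. Both occur at rates of order $N$, because $q$ is close to $\bq(y)>0$. Hence $\cQ g\ge a/N$ for some $a>0$, and
\[
\cL|g|^2=2\langle g,\cL g\rangle+\cQ g\ge2\alpha|g|^2-A|g|/N+a/N .
\]
Also $\big|\Delta|g|^2\big|\le A(|g|+1/N)/N$. Put $R=N|g|^2$. By the product rule and $\cL N\ge0$,
\[
\cL R\ge N\cL|g|^2-A(|g|+1/N)\ge2\alpha R+a/2 ,
\]
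provided that $B$ is small and $n$ is large. Moreover $|\Delta R|\le A(|g|+1/N)$, so $\cQ R\le A(R+1)$. For a large constant $k$, \eqref{eq:recip} now gives
\[
\cL\frac1{k+R}\le-\frac{\alpha R+a/4}{(k+R)^2}\le-\frac{\alpha'}{k+R}
\]
for some $\alpha'>0$. Consequently
\begin{equation}\label{eq:intR}
\int^{\tau}\frac{dt}{k+R_t}<\infty\qquad\text{almost surely.}
\end{equation}

Next put $Z=|g|^2+k/N=(k+R)/N$. The same estimates give $\cL Z\ge2\alpha Z-A/N$, $\cQ Z\le AZ/N$ and $|\Delta Z|\le Z/2$. By \eqref{eq:recip},
\[
\cL\frac1Z\le\frac1Z\Big(-2\alpha+\frac A{k+R}\Big).
\]
So $Z_t^{-1}\exp\big(2\alpha t-A\int^t dv/(k+R_v)\big)$, stopped at $\tau$, is a nonnegative local supermartingale. It therefore has a finite limit. On $\{\tau=\infty\}$ it tends to infinity, by \eqref{eq:intR} and because $Z$ is bounded. Hence $\tau<\infty$ almost surely. \eop

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}:} Part (i) is contained in Lemma \ref{lem:persist}.

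(iii) Let $y$ be an ES state and $u=\bq(y)$. By Theorem \ref{thm:rigid}, $q=u$ near $y$. The Jacobian of $f(\cdot,u)$ at $y$ has negative diagonal entries. Its determinant is $-(\lambda-d_e)\theta_y$ times the derivative of $f^\psi(\cdot,u)=\nu\phi(u-\bq)$ along $\Gamma$, so it is positive. Both eigenvalues therefore have negative real part.

Hence there are a positive definite quadratic form $Q$ in $x-y$ and constants $\alpha,\epsilon,n>0$ such that $\cL Q\le-\alpha Q+A/N$ while $Q<\epsilon$ and $N\ge n$. By \eqref{eq:N}, $W=Q+2A/(\beta N)$ satisfies $\cL W\le-\alpha'W$ there, for some $\alpha'>0$. So the process leaves this region with probability $O(W_0)$. If it never leaves, then $W_t\to0$ almost surely. This proves (iii). Restarting at integer times also shows that, almost surely on $\cE$, a path that eventually stays in $\{Q<\epsilon\}$ converges to $y$.

(ii) By the last paragraph and Lemmas \ref{lem:nonsteady} and \ref{lem:mixed}, each point of $\Gamma$ has a neighbourhood that is transient or forces convergence to an ES state. Cover the compact set $\Gamma\cap\{\theta\ge\theta_{\min}\}$ by finitely many of these neighbourhoods. By compactness, there is $\epsilon_0>0$ with the following property. Every subset of $\bX\cap\{\theta\ge\theta_{\min}\}$ that has diameter at most $\epsilon_0$, and on which $|\zeta|\le\epsilon_0$, lies in one member of the cover.

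Work on $\cE$, and let $\delta=\limsup\theta_t-\liminf\theta_t$. By Lemma \ref{lem:ode}(i), for each $v\in(0,1]$,
\[
\big|\theta_{t+v}-\theta_t-vf^\theta(X_t)\big|\le Av^2+o(1)\qquad\text{as }t\to\infty .
\]
So $\limsup|f^\theta(X_t)|\le\delta/v+Av$. Optimising over $v$ and using Lemma \ref{lem:persist}, we get $\limsup|\zeta(X_t)|\le A\sqrt\delta$. Since $\lambda\psi=m-(\lambda-d_e)\theta-\zeta$, the set of limit points of $X_t$ has diameter at most $A\sqrt\delta$.

Choose $\Delta>0$ with $A\sqrt\Delta\le\epsilon_0$. If $\delta<\Delta$, then the set of limit points lies in one member of the cover, and $X_t$ eventually stays in that member. Outside a null event, $X_t$ then converges to an ES state. \eop

\medskip\noindent{\bf Proof of Theorem \ref{thm:freq}:} Let $y$ be the mixed state. By \textbf{A}, it is the only point of $\Gamma$ with $h=0$ and $\bq\le1$. Since $h(y^0)<0$, the derivative of $h$ along $\Gamma$ is positive at $y$. So \eqref{eq:jac} has positive trace and determinant, and we may take $g(x)=M(x-y)$ in \eqref{eq:g}.

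\smallskip\emph{Step 1: the process stays away from $y$.} Apply no return to $\varphi=|g|^2$, using Theorem \ref{thm:rigid} and Lemma \ref{lem:mixed}. This gives $\epsilon>0$ such that, almost surely on $\cE$, $|X_t-y|\ge\epsilon$ for all large $t$. Also, the drift of $\phi$ is
\[
-f^\theta-f^\psi\ge b-(\lambda+\nu+b)\phi .
\]
So Lemma \ref{lem:ode}(i) gives $\liminf\phi_t>0$, and in particular $S\ge1$ at all large times.

\smallskip\emph{Step 2: indifference cannot last.} We claim that there are $T_1,\eta,n>0$ such that
\begin{equation}\label{eq:notindiff}
E^\circ_H\int_0^{T_1}|\sigma(H_t)|\,dt\ge\eta
\end{equation}
in every equilibrium, at every reachable $H$ with $|X-y|\ge\epsilon$, $S\ge1$ and $N\ge n$.

Suppose not. Then for each $n$ there are an equilibrium and such a history with $E^\circ\int_0^n|\sigma|\,dt\le1/n$. By Lemma \ref{lem:ode}(ii), along a subsequence the tagged processes converge in law to a process $X$ with Lipschitz paths. These paths satisfy
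\[
|X_0-y|\ge\epsilon,\qquad \dot\theta=f^\theta(X),\qquad \dot\psi\le f^\psi(X,1)\quad\text{a.e.}
\]
They also satisfy $\theta\ge\underline\theta$ at all times, because $|\sigma|\ge C(1)/2$ below that level.

By \eqref{eq:gen}, the martingale $U(H_t)-\int_0^t\cL^\circ U\,dv$ differs from
\[
Y_t=C(\psi_t)-\int_0^t(\lambda\theta_v+\kappa)h(X_v)\,dv
\]
by $\sigma(H_t)+O(\int_0^t|\sigma|\,dv)$. Along a further subsequence, this difference tends to $0$ in $L^1$ for almost every $t$. So in the limit, $Y$ is a martingale for the filtration of $X$. It has Lipschitz paths, and is therefore constant. Thus almost every limit path satisfies
\[
\frac d{dt}C(\psi_t)=(\lambda\theta_t+\kappa)\,h(X_t)\qquad\text{for all }t\ge0 .
\]

Fix such a path, and suppose that $\psi<\psi_c$ on some time interval. There $C$ is constant, so $h=0$ and $\theta$ is constant. Then $\zeta=0$, and the path rests at a point of $\Gamma$ with $h=0$ and $f^\psi(\cdot,1)\ge0$. That point must be $y$, which has $\psi>\psi_c$, a contradiction. So the path stays in the compact convex set
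\[
\Omega=\bX\cap\{\theta\ge\underline\theta,\ \psi\ge\psi_c\}.
\]
It solves \eqref{eq:indiff}, whose right side extends smoothly to a neighbourhood of $\Omega$.

On the limit set of the path we have $F^\psi\le f^\psi(\cdot,1)$. So a rest point of $F$ in the limit set has $h=0$ and $\bq\le1$, and equals $y$. But $y$ is not in the limit set, by \eqref{eq:g} and because $X_0\ne y$. By the Poincar\'e--Bendixson theorem, $\Omega$ contains a periodic orbit. This contradicts Dulac's criterion, since on $\Omega$
\[
\operatorname{div}\Big(\frac{|C'(\psi)|}{\theta}F\Big)=|C'(\psi)|\Big(d_e+\frac\kappa\theta\Big)>0 .
\]
This proves \eqref{eq:notindiff}.

\smallskip\emph{Step 3: unanimous phases have positive frequency.} Let $\bar\sigma$ be a bound for $|\sigma|$, and put $\eta_1=\eta/(2T_1)$. By \eqref{eq:notindiff}, $|\sigma|$ reaches $\eta_1$ by time $T_1$ with $P^\circ_H$-probability at least $\eta_1/\bar\sigma$. Since $C$ is Lipschitz, the first line of \eqref{eq:sigma} gives $|\cL^\circ\sigma|\le A$. Put $s=\eta_1/(2A)$.

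Start from a history with $\sigma\ge\eta_1$, and let $\tau$ be the first time at which $\sigma\le0$. Then
\[
\bar\sigma\,P^\circ(\tau>s)\ge E^\circ\sigma(H_{s\wedge\tau})\ge\eta_1-As=\eta_1/2 .
\]
The case $\sigma\le-\eta_1$ is symmetric. Let $T=T_1+s$. By Lemma \ref{lem:ode}(iii), the interval $[0,T]$ contains a unanimous phase of length $s$ with $P_H$-probability at least
\[
p:=e^{-(\lambda+\nu+d)T}\,\eta_1^2/(2\bar\sigma^2).
\]
By Step 1, on $\cE$ this bound applies to $H=H_{jT}$ for all large $j$. The strong law for bounded martingale differences shows that the windows containing such a phase have lower density at least $p$.

\smallskip\emph{Step 4: each late phase moves the infected fraction.} Let $u\in\{0,1\}$ be the response during a phase. There is no ES state, so $h(y^0)<0$, and $h(y^1)>0$ if $y^1$ exists. By Lemma \ref{lem:compare}, $\sigma\ge0$ near $y^0$ and $\sigma\le0$ near $y^1$. So a late phase with response $u$ starts in a fixed compact subset of $\bX\cap\{\theta\ge\theta_{\min}/2\}$ that does not contain $y^u$.

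A solution of $\dot x=f(x,u)$ with constant $\theta>0$ on $[0,s]$ lies on $\Gamma$, and so rests at $y^u$. By compactness, there is $\Delta'>0$ such that $\theta$ varies by at least $2\Delta'$ on $[0,s]$ along every solution started in the above compact set. By Lemma \ref{lem:ode}(i) and Gronwall's inequality, the distance between $X$ and such a solution during a phase tends to $0$ as the starting time of the phase tends to infinity. Hence $\theta$ varies by at least $\Delta'$ in every sufficiently late phase. \eop

\end{document}
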